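\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate,1]{label=\roman*.,itemsep=2pt}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{auxlemma}{Aux.\ Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Qopt}{Q^{\mathrm{opt}}}
\newcommand{\Qcut}{\widehat{Q}}
\newcommand{\Qcf}{\widetilde{Q}}
\newcommand{\stress}[1]{\medskip\noindent\textbf{#1}}

\title{Certifying Ensembles Optimally:\\ Cut Certificates for $\cS$-Lipschitz Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
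An ensemble can be certified from the outputs of its constituents at one input and from sets containing their gradients.
The $\cS$-certificates of Petrov et al.\ (2023) do this for sets of any shape, but they are not optimal when the outputs are probabilities.
We introduce \emph{cut certificates}, which always contain the $\cS$-certificates and can be larger by any factor.
They are exactly optimal for Lipschitz bounds in any norm, for binary classifiers and for unconstrained scores.
If each constituent has one gradient set of arbitrary shape, an explicit formula is within a factor $3$ of optimal, whatever the dimension, the number of classes and the size of the ensemble.
If the shape may vary with the class, no polynomial-time certificate is within any finite factor of optimal unless $\mathrm{P}=\mathrm{NP}$.
We deduce a sharp limit on the gain from ensembling for symmetric gradient sets, and show that asymmetric sets permit a gain linear in the number of classes.
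\end{abstract}

\section{Introduction}

Small input perturbations can change the prediction of a neural network \citep{szegedy}.
A robustness certificate is a set of perturbations that provably do not.
Certificates based on Lipschitz continuity are attractive because, once the constants are known, they cost one forward pass \citep{hein,brau}.

\citet{petrov} replaced the Lipschitz constant by a set $\cS$ containing the gradients.
Their main results (Theorems 1--3 of that paper) turn such sets into a certificate for any weighted ensemble, and they use it to argue that ensembling adds little robustness.
As they point out, this conclusion is only as strong as the certificate behind it.

Their tightness result concerns one classifier with unconstrained scores, and its worst case is an affine map.
Their bounds on the gain and their experiments, however, concern classifiers that output probabilities.
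A non-constant affine map is never such a classifier.
Two questions therefore remain:
\begin{enumerate}
\item \emph{What is the largest certificate implied by the outputs and gradient sets of the constituents, and can it be computed?}
\item \emph{Do the limits on ensembling still hold for that certificate?}
\end{enumerate}

Our starting point is that a class can gain only the probability that other classes lose.
For asymmetric gradient sets, this constrains the classifier through inputs that may lie far from both the clean and the perturbed one.
We express the constraint by \emph{cut inequalities}, and then construct classifiers that come close to attaining them.
Sections~\ref{sec:cert} and~\ref{sec:ens} give the following answers:
\begin{enumerate}
\item The resulting certificate contains that of \citet{petrov} in all of their settings.
It \emph{equals} the largest one for Lipschitz bounds in any norm, for two classes and for unconstrained scores.
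It is within a \emph{factor $3$} of the largest one if each constituent has a single, arbitrary gradient set (Theorem~\ref{thm:main}).
It is efficiently computable in these cases.
For arbitrary class-wise sets, every finite approximation factor is NP-hard (Theorem~\ref{thm:hard}).
\item For a common symmetric gradient set, their bound on the gain holds for the optimal certificate, and we make it sharp for every ensemble size.
For asymmetric sets it fails: with $K$ classes, two constituents can gain a factor of order $K$, and this order is the largest possible at a fixed prediction gap (Theorem~\ref{thm:gain}).
\end{enumerate}

\section{Related work}

\stress{Certified Robustness and Tightness.}
Lipschitz certificates exist for class differences \citep{hein,weng} and for anisotropic norms \citep{eiras}; see \citet{brau} for a recent account.
Our notion of optimality, namely the worst case over all classifiers compatible with the available information, is the one used for randomised smoothing by \citet{cohen} and \citet{levinefeizi}.
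Other work enlarges certificates by acquiring more information, such as a gradient \citep{levine}, further evaluations \citep{cullen} or the regularity of a base model \citep{delattre}.
We keep the information fixed.
Verifying a given network is NP-hard \citep{katz}, whereas our hardness result involves no network.

\stress{Certification of Ensembles.}
\citet{liu}, \citet{horvath}, \citet{yang} and \citet{sadig} certify ensembles by smoothing them.
The closest works to ours are \citet{petrov}, whose framework we adopt, and \citet{bai}.
The latter mix a robust model of weight at least $1/2$ with an arbitrary one, and use the fact that the second model's probability gaps are at least $-1$.
The idea of exploiting bounded outputs in a mixture is theirs.
Theorem~\ref{thm:main} gives the exact worst case for any number of Lipschitz constituents with any weights, and also treats asymmetric sets.

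\stress{Lipschitz Extension.}
If $0\in\cS$, then $\cS$-Lipschitz functions are the semi-Lipschitz functions of an asymmetric seminorm.
The scalar extension theorem of \citet{mcshane} holds for such functions \citep{mustata}, and we use envelopes of the same kind.
\citet{brodskiy} extend simplex-valued maps on metric spaces, with a loss depending on the number of vertices.
We need only two prescribed points, but require an asymmetric constraint and a universal constant.
Our inequalities are reminiscent of the transport condition of \citet{strassen}, and our thresholding step is the one used to project onto a simplex \citep{martins}.

\section{Optimal $\cS$-Certificates}\label{sec:cert}

We translate the input to be certified to $x=0$.
There are $K\ge2$ classes, $n=K-1$, and $\Delta\subset\RR^K$ is the probability simplex.
Gradient sets are nonempty, compact and convex; this loses nothing, since only their support functions $\rho_\cS(y)=\max_{v\in\cS}v^\top y$ matter.
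The Minkowski sum is written $\oplus$.
Appendix~\ref{app:symbols} lists the symbols, and Appendix~\ref{app:proofs} contains the proofs.

\subsection{Specifications and Their Certificates}

\begin{definition}[$\cS$-Lipschitz function; \citealp{petrov}]
A function $\phi:\RR^d\to\RR$ is $\cS$-Lipschitz if $\phi(y)-\phi(z)\le\rho_\cS(y-z)$ for all $y,z$.
\end{definition}

\begin{definition}[Specification]
A \emph{specification} consists of a vector $p\in\RR^K$, sets $\cS_k$ and $\cS_{k-l}$ for $k\ne l$, and a type, \emph{raw} or \emph{normalised}.
A map $f:\RR^d\to\RR^K$ is \emph{consistent} with it if $f(0)=p$, each $f_k$ is $\cS_k$-Lipschitz, each $f_k-f_l$ is $\cS_{k-l}$-Lipschitz and, in the normalised case, $f(\RR^d)\subseteq\Delta$.
\end{definition}

We always assume that a consistent map exists.
The definition covers the three modes of \citet{petrov}.
In the \emph{class-wise} mode only the $\cS_k$ are known, and we put $\cS_{k-l}=\cS_k\oplus-\cS_l$.
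The \emph{uniform} mode is the case in which all $\cS_k$ equal one set $\cS$.
In the \emph{class-difference} mode only the $\cS_{k-l}$ are known, and we put $\cS_k=K^{-1}\bigoplus_{l\ne k}\cS_{k-l}$.
This is automatically valid for normalised maps.
For raw maps it is valid after subtracting $K^{-1}\sum_l(f_l-p_l)$ from all scores, which changes no prediction.

An ensemble is $g=\sum_{j=1}^N\alpha_jf^j$ with $\alpha_j\ge0$ and $\sum_j\alpha_j=1$.
Each constituent has its own specification, marked by a superscript $j$, which we omit when discussing one constituent.
Let $c$ be the top class of $g(0)$ and $r_i^g=g_c(0)-g_i(0)$.
The $\cS$-certificate of \citet[Theorem 3]{petrov} is
\[
Q_g=\Big\{\delta:\ \textstyle\sum_j\alpha_j\,\rho_{\cS^j_{i-c}}(\delta)\le r_i^g\ \text{ for all } i\ne c\Big\}.
\]
For $N=1$ it reduces to their Theorems 1 and 2.
As in this formula, a tie counts as preserving the prediction.

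\begin{definition}[Optimal certificate]
$\Qopt$ is the set of $\delta$ such that $g_c(\delta)\ge g_i(\delta)$ for all $i$ and all consistent $f^1,\dots,f^N$.
\end{definition}

Any valid certificate that depends only on the specifications and weights is a subset of $\Qopt$.
Let $w_i^j(\delta)$ be the infimum of $f_c(\delta)-f_i(\delta)$ over the maps consistent with specification $j$.
Since the constituents can be chosen independently,
\begin{equation}\label{eq:opt}
\Qopt=\Big\{\delta:\ \textstyle\sum_j\alpha_jw_i^j(\delta)\ge0\ \text{ for all }i\ne c\Big\}.
\end{equation}

\subsection{Cut Certificates}

We constrain $f(\delta)$ in two ways.
The first is local.
Let $\cJ$ be the set of $K\times d$ matrices whose rows satisfy $v_k\in\cS_k$, $v_k-v_l\in\cS_{k-l}$ and, in the normalised case, $\sum_kv_k=0$.
The second is global, and compares a class $i$ with a group $A$ of other classes.
Write $p(A)=\sum_{k\in A}p_k$ and $\cS_A=\bigoplus_{k\in A}\cS_k$, with $\cS_\emptyset=\{0\}$.

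\begin{proposition}[Cut inequalities]\label{prop:cut}
Every consistent $f$ satisfies $f(\delta)\in p+\cJ\delta$.
In the normalised case it also satisfies, for every class $i$,
\begin{equation}\label{eq:cut}
f_i(\delta)\le u_i(\delta):=\min_{A\not\ni i}\big\{1-p(A)+\rho_{\cS_i\cap-\cS_A}(\delta)\big\}.
\end{equation}
\end{proposition}

The term $1-p(A)$ gives class $i$ all the probability outside $A$.
The last term bounds what it can draw from $A$.
Notice that only gradients common to $\cS_i$ and $-\cS_A$ enter, even though classes outside $A$ are free to move.

\begin{definition}[Cut certificate]
Let $\cP(\delta)=p+\cJ\delta$ in the raw case, and
\[
\cP(\delta)=\{q\in(p+\cJ\delta)\cap\Delta:\ q_k\le u_k(\delta)\text{ for all }k\}
\]
in the normalised case.
With $\widehat w_i(\delta)=\min_{q\in\cP(\delta)}(q_c-q_i)$, the \emph{cut certificate} is
\[
\Qcut=\Big\{\delta:\ \textstyle\sum_j\alpha_j\widehat w_i^j(\delta)\ge0\ \text{ for all }i\ne c\Big\}.
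\]
\end{definition}

For normalised uniform specifications there is a more explicit version.
For $m=0,\dots,n$ put $\cT_m=\cS\cap-m\cS$ and $\gamma_m=\rho_{\cT_m}$.
Then
\begin{equation}\label{eq:ul}
u_i(\delta)=\min_{A\not\ni i}\big\{1-p(A)+\gamma_{|A|}(\delta)\big\},
\qquad\text{and we set}\qquad
\ell_c(\delta)=\big(p_c-\gamma_n(-\delta)\big)_+ .
\end{equation}
For each size of $A$ the best choice consists of the most probable classes other than $i$, so only $K$ sets need checking.
Define
\[
\Qcf=\Big\{\delta:\ \textstyle\sum_j\alpha_j\ell_c^j(\delta)\ge\sum_j\alpha_ju_i^j(\delta)\ \text{ for all }i\ne c\Big\}.
\]

\begin{theorem}[Optimality of cut certificates]\label{thm:main}
Every ensemble satisfies $Q_g\subseteq\Qcut\subseteq\Qopt$. Moreover:
\begin{enumerate}
\item $\Qcut=\Qopt$ if each constituent is
\begin{enumerate}[label=(\alph*)]
\item raw, with arbitrary sets; or
\item normalised, with all its sets non-negative multiples of one set $\cB=-\cB$, which may depend on the constituent; or
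\item normalised, with arbitrary sets and $K=2$.
\end{enumerate}
\item If all constituents are normalised and uniform, with arbitrary sets $\cS^1,\dots,\cS^N$, then
\[
Q_g\subseteq\Qcf\subseteq\Qcut\subseteq\Qopt\subseteq3\,\Qcf .
\]
\end{enumerate}
\end{theorem}

Case (b) includes uniform, class-wise and class-difference Lipschitz bounds in every norm.
In case (a), $\Qcut=Q_g$ in the uniform and class-wise modes, so the theorem shows that the $\cS$-certificate of a raw ensemble is optimal there.
Our main interest is in normalised classifiers.
Part ii rests on the following extension result.

\begin{proposition}[Cut inequalities are attained within a factor $3$]\label{prop:ext}
Take a normalised uniform specification, a perturbation $\delta$ and any two distinct classes $i,c$.
There is a consistent $f$ with
\[
f_i(3\delta)\ge u_i(\delta)\qquad\text{and}\qquad f_c(3\delta)\le\ell_c(\delta).
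\]
\end{proposition}

The construction raises class $i$ as fast as \eqref{eq:ul} permits, while lowering the other classes by a common threshold.
The cut inequalities ensure that enough probability is released at \emph{every} input.
The surplus is shared equally among $n$ classes, which divides its gradient by $n$ and removes the dependence on $K$.

\stress{The certificates are efficiently computable in these cases.}
Suppose the sets are rational polytopes described by linear inequalities, possibly with auxiliary variables.
In part i the proof shows that the constraints $q_k\le u_k$ are redundant, so each $\widehat w_i$ is the value of one linear program.
In part ii, $O(K)$ further linear programs per constituent give the values of the $\gamma_m$.
In case (b), the sets enter only through the number $\rho_\cB(\delta)$ and their scale factors.

\begin{example}[Class-wise Lipschitz bounds]\label{ex:lip}
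Let each $f_k$ be $L_k$-Lipschitz for a norm $\|\cdot\|$, let $f$ be normalised, and put $t=\|\delta\|$.
The exact worst-case gap is
\[
w_i(\delta)=\max\Big\{(p_c-L_ct)_+,\ p_c-t\sum_{k\ne c}L_k\Big\}-\min\Big\{p_i+L_it,\ 1-\sum_{k\ne i}(p_k-L_kt)_+\Big\}.
\]
In the uniform mode with any symmetric $\cS$ and $t=\rho_\cS(\delta)$, it is
\begin{equation}\label{eq:sym}
w_i(\delta)=(p_c-t)_+-\min\{1,\,p_i+t\}.
\end{equation}
Appendix~\ref{app:lip} derives both formulas.
\end{example}

\subsection{How Much Larger Are Cut Certificates?}

\begin{proposition}[Improvement over $\cS$-certificates]\label{prop:size}
Let all constituents be normalised and uniform, and let $r=\min_{i\ne c}r_i^g>0$.
\begin{enumerate}
\item If they share a symmetric set $\cS$, then $\Qcut\subseteq\frac{2}{1+r}Q_g$, with equality when every $p^j$ is a vertex of $\Delta$.
\item If $N=1$ and $\cS\subseteq-n\cS$, then $\Qcut\subseteq\frac K2Q_g$. For every $K$, the factor $K/2$ is best possible.
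\item If the sets may differ between constituents, no constant $\lambda$ gives $\Qcut\subseteq\lambda Q_g$ for all ensembles, even with $N=K=d+1=2$.
\end{enumerate}
\end{proposition}

The condition in part ii holds whenever $\cS$ is the closed convex hull of the true gradients, because the $K$ gradients sum to zero.
The improvement is therefore not an artefact of loose gradient sets.
Part iii is the effect observed by \citet{bai}.

\stress{Are the cut inequalities needed?}
Yes. If we keep only the constraint $q\in(p+\cJ\delta)\cap\Delta$, the certificate can shrink by a factor of order $\sqrt K$, even for one uniform classifier in the plane (Appendix~\ref{app:needed}).
Theorem~\ref{thm:main}ii would be false without them, for any constant in place of $3$.

\subsection{Class-wise Shapes Are Intractable}

It is natural to hope for a constant factor when each class has a set of its own shape.
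No efficient method achieves this.

\begin{theorem}[Inapproximability]\label{thm:hard}
Consider one normalised class-wise specification whose sets are rational polytopes.
It is NP-hard to distinguish the following cases, where $e_0$ is a coordinate vector:
\[
\Qopt\supseteq\{\delta:e_0^\top\delta\ge0\}\qquad\text{and}\qquad e_0\notin\Qopt .
\]
Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm tests membership in certificates $Q$ with $Q\subseteq\Qopt\subseteq\lambda Q$, even if $\lambda\in[1,\infty)$ may depend arbitrarily on the instance.
\end{theorem}

\section{Robustness of Ensembles under Optimal Certification}\label{sec:ens}

We now compare $\Qopt$ with the optimal certificate $\Qopt_j$ of constituent $j$ for its own top class.
Upper bounds on $\Qopt$ apply to every certification method that uses the same information.

\stress{Agreement on the top two classes still rules out a gain.}
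The first result extends Theorem 4 of \citet{petrov} from $\cS$-certificates to optimal ones.

\begin{proposition}\label{prop:agree}
If all constituents have top class $c$, then $\Qopt\supseteq\bigcap_j\Qopt_j$.
If they are also uniform and have the same second class, then $\Qopt\subseteq\bigcup_j\Qopt_j$.
\end{proposition}

\stress{The largest gain depends on the symmetry of $\cS$.}
Suppose the constituents are normalised and uniform with a common set $\cS$.
Let $\bar r>0$ be the largest gap between the top two probabilities of a constituent, and let constituent $1$ attain it.
\citet[Section 4.1]{petrov} bound the gap of the ensemble by $\frac{1+\bar r}2-\frac{1-\bar r}{2(K-1)}$, and attain this with $N=K-1$.
Thus ensembling enlarges the best $\cS$-certificate by a factor of at most $(1+\bar r)/(2\bar r)$, for any $\cS$ and any $K$.

\begin{theorem}[Largest gain from ensembling]\label{thm:gain}
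In this setting, put
\[
\Gamma=\frac{1+\bar r}{2}-\frac{1-\bar r}{2\min\{N,K-1\}}.
\]
\begin{enumerate}
\item If $\cS$ is symmetric, then $\Qopt\subseteq(\Gamma/\bar r)\,\Qopt_1$.
For all $N$, $K$ and $\bar r$, equality holds for suitable outputs and weights.
\item For arbitrary $\cS$, we have $\Qopt\subseteq\frac K2(\Gamma/\bar r)\,\Qopt_1$.
\item For every $K\ge4$ there are two equally weighted constituents on $\RR$, with the same top class and both with gap $1/4$, such that
\[
\Qopt_1\cup\Qopt_2\subseteq\big(-\infty,\tfrac1{4K}\big]\qquad\text{and}\qquad\big[0,\tfrac1{20}\big]\subseteq\Qcf .
\]
\end{enumerate}
\end{theorem}

In part iii the ensemble certifies $K/5$ times as far in the positive direction as either constituent can, whereas the gain in $\cS$-certificates is at most $5/2$.
Each constituent is vulnerable because its second class can quickly absorb the probability spread over the many unlikely classes.
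The two second classes differ, so averaging protects against this attack.
After that, a competitor must draw on at most two classes, which is slow.

\stress{Summary.}
For a common symmetric set, the known limit on ensembling cannot be avoided by a better certificate.
For asymmetric sets, $\cS$-certificates can understate the gain by a factor of order $K$.

\section{Discussion}

\stress{Optimality is relative to the specification.}
A method that inspects the network, or uses other properties of a smoothed model, may certify more than $\Qopt$.
Our results identify when such further information is necessary.

\stress{Cut inequalities use global bounds.}
Their proof passes through an intermediate input that need not be near $0$ or $\delta$.
They therefore need not hold if the gradient sets are valid only locally.

\stress{What remains open.}
We do not know the best constant in Theorem~\ref{thm:main}ii, nor the complexity of computing $\Qopt$ exactly in the uniform mode.
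Class-wise sets that are multiples of one \emph{asymmetric} shape fall between Theorems~\ref{thm:main} and~\ref{thm:hard}.
We have also not measured the improvement on trained models.

\section{Conclusion}

Cut certificates enlarge $\cS$-certificates using the same outputs and gradient sets.
They are optimal for Lipschitz bounds and within a factor $3$ of optimal for arbitrary uniform sets, while arbitrary class-wise sets admit no efficient approximation unless $\mathrm P=\mathrm{NP}$.
With a common gradient set, a gain from ensembling that grows without bound in the number of classes is possible, but requires that set to be asymmetric.

\appendix

\section{List of symbols}\label{app:symbols}

\begin{center}
\begin{tabular}{ll}
$d,\ K,\ N,\ n$ & Input dimension, number of classes, number of constituents, $K-1$\\
$p^j,\ \alpha_j$ & Output at $0$ and weight of constituent $j$\\
$c,\ r_i^g$ & Top class of the ensemble and its gap to class $i$\\
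$\cJ,\ \cP(\delta)$ & Admissible Jacobians; outer bound on the possible values of $f(\delta)$\\
$\cT_m,\ \gamma_m$ & $\cS\cap-m\cS$ and its support function\\
$u_i,\ \ell_c$ & Upper bound on $f_i$ and lower bound on $f_c$\\
$w_i,\ \widehat w_i$ & Worst-case gap and its lower bound from $\cP$\\
$Q_g,\ \Qopt$ & $\cS$-certificate and optimal certificate\\
$\Qcut,\ \Qcf$ & Cut certificate and its explicit version for the uniform mode
\end{tabular}
\end{center}

\section{Additional examples}

\subsection{Derivation of Example~\ref{ex:lip}}\label{app:lip}

By the proof of Theorem~\ref{thm:main}i(b), the attainable outputs are the $q\in\Delta$ with $|q_k-p_k|\le L_kt$ for all $k$.
For these $q$, the maximum in the displayed formula is a lower bound on $q_c$, and the minimum is an upper bound on $q_i$.

To attain both bounds, start from $q_k=(p_k-L_kt)_+$.
Restore the missing probability by raising the coordinates one at a time towards $p_k+L_kt$, taking $i$ first and $c$ last, and stop when they sum to one.

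For \eqref{eq:sym}, take all $L_k=1$ and $t=\rho_\cS(\delta)$.
The maximum is then $(p_c-t)_+$.
The minimum equals $p_i+t\le1$ if $p_k\ge t$ for some $k\ne i$, and equals $\min\{1,p_i+t\}$ otherwise.

\subsection{The cut inequalities cannot be dropped}\label{app:needed}

Let $m\ge2$, $K=m^2+m+1$, $N=1$ and $\cS=[-\frac1m,m]\times[-\frac1m,1]$.
Give class $c$ probability $\frac2{m+1}$, give $m-1$ other classes probability $\frac1{m+1}$, and give the rest probability $0$.
Consider $\delta=(t,-t)$ with $t\ge0$.

Here $\cT_m=[-\frac1m,1]^2$, so $\gamma_m(\delta)=t(1+\frac1m)$.
Also $\gamma_n(-\delta)\le\rho_\cS(-\delta)=t(1+\frac1m)$.
Taking $A$ to be the support of $p$ with $i$ removed gives
\[
\ell_c(\delta)-u_i(\delta)\ge\tfrac1{m+1}-2t\big(1+\tfrac1m\big).
\]
Hence $\delta\in\Qcf$ for $t\le m/(2(m+1)^2)$.

Now choose $J$ with row $(m,0)$ for one class $i$ of probability zero, row $(0,1)$ for the $m$ classes in the support, and row $(-\frac1m,-\frac1m)$ for the remaining $m^2$ classes.
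The rows lie in $\cS$ and sum to zero.
For $t\le\frac1{m+1}$, the vector $q=p+J\delta$ lies in $\Delta$, with $q_i=mt$ and $q_c=p_c-t$.
Larger $t$ reach the same vectors by scaling $J$ down.
Without the cut inequalities, therefore, no $t>2/(m+1)^2$ is certified.
The loss is a factor of at least $m/4$.

\section{Deferred Proofs}\label{app:proofs}

We use the following rules without further comment.

\begin{auxlemma}\label{lem:calc}
Let $\phi$ be $\cS$-Lipschitz and $\psi$ be $\cT$-Lipschitz.
\begin{enumerate}
\item $\phi+\psi$ is $(\cS\oplus\cT)$-Lipschitz, and $a\phi$ is $a\cS$-Lipschitz for every real $a$.
For $a,b\ge0$ we have $a\cS\oplus b\cS=(a+b)\cS$.
\item $\rho_\cS$ is $\cS$-Lipschitz, and so are finite minima and maxima of $\cS$-Lipschitz functions.
\item If $\cS=-\cS$ and $h:\RR\to\RR$ is $1$-Lipschitz, then $h\circ\phi$ is $\cS$-Lipschitz.
\item If $\phi$ is bounded, then $0\in\cS$.
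If $0\in\cS$, then constants are $\cS$-Lipschitz and $a\cS\subseteq b\cS$ for $0\le a\le b$.
\end{enumerate}
\end{auxlemma}

\begin{proof}
Part i follows from $\rho_{\cS\oplus\cT}=\rho_\cS+\rho_\cT$, $\rho_{-\cS}(y)=\rho_\cS(-y)$ and convexity.
For part ii, $\rho_\cS$ is subadditive, and the inequality $\phi(y)\le\phi(z)+\rho_\cS(y-z)$ is preserved by minima and maxima.
For part iii, symmetry gives $|\phi(y)-\phi(z)|\le\rho_\cS(y-z)$.
For part iv, if $0\notin\cS$, separation gives $y$ with $\rho_\cS(y)<0$, and then $\phi(ty)\to-\infty$ as $t\to\infty$.
The remaining claims follow from $\rho_\cS\ge0$ and convexity.
\end{proof}

In particular, every set in a normalised specification contains $0$.

\begin{auxlemma}\label{lem:sandwich}
Let $0\in\cS\cap\cT$.
If $\phi\le\psi$ everywhere, $\phi$ is $\cS$-Lipschitz and $\psi$ is $\cT$-Lipschitz, then $\phi(\delta)\le\psi(0)+\rho_{\cS\cap\cT}(\delta)$.
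\end{auxlemma}

\begin{proof}
For every $y$,
\[
\phi(\delta)\le\phi(y)+\rho_\cS(\delta-y)\le\psi(y)+\rho_\cS(\delta-y)\le\psi(0)+\rho_\cT(y)+\rho_\cS(\delta-y).
\]
The minimax theorem allows an infimum and a maximum to be exchanged for a function that is affine in each argument, when both domains are convex and the maximum is over a compact set \citep{sion}.
Thus
\[
\inf_y\ \max_{v\in\cS,\,v'\in\cT}\big[v^\top\delta+(v'-v)^\top y\big]
=\max_{v\in\cS,\,v'\in\cT}\ \inf_y\big[v^\top\delta+(v'-v)^\top y\big]
=\rho_{\cS\cap\cT}(\delta),
\]
since the inner infimum is $-\infty$ unless $v=v'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cut}]
Convolve $f$ with a smooth probability density supported in a ball of radius $\varepsilon$.
The result $f^\varepsilon$ satisfies the same Lipschitz conditions, and its coordinates sum to one if those of $f$ do.
A smooth $\cS$-Lipschitz function $\phi$ has $\nabla\phi^\top y\le\rho_\cS(y)$ for all $y$, so $\nabla\phi\in\cS$.
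Hence $Df^\varepsilon\in\cJ$ everywhere.
As $\cJ$ is compact and convex,
\[
f^\varepsilon(\delta)-f^\varepsilon(0)=\Big(\int_0^1Df^\varepsilon(t\delta)\,dt\Big)\delta\in\cJ\delta .
\]
Letting $\varepsilon\to0$ proves the first claim.

For \eqref{eq:cut}, apply Aux.\ Lemma~\ref{lem:sandwich} to $\phi=f_i$ and $\psi=1-\sum_{k\in A}f_k$.
Normalisation gives $\phi\le\psi$, and $\psi$ is $(-\cS_A)$-Lipschitz with $\psi(0)=1-p(A)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
Since $0\in\cS$, for $0\le m\le n$ we have
\begin{equation}\label{eq:T}
0\in\cT_m\subseteq\cT_n\subseteq\cS,\qquad -\cT_n\subseteq n\cS,\qquad \cT_m\subseteq m\cT_1,\qquad \cT_1=-\cT_1 .
\end{equation}
Write $u=u_i$, regarded as a function on $\RR^d$.
By \eqref{eq:ul} and \eqref{eq:T}, $u$ is $\cT_n$-Lipschitz, $u(0)=p_i$, and $p_i\le u\le1$.

\emph{Step 1: raising class $i$.}
For $t\ge0$ let
\[
W(t)=\sum_{k\ne i}(p_k-t)_+=\max_{A\not\ni i}\{p(A)-|A|t\}.
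\]
This function is continuous and non-increasing.
Since $\gamma_m\le m\gamma_1$, for every $y$ we have
\begin{equation}\label{eq:W}
W(\gamma_1(y))\le\max_{A\not\ni i}\{p(A)-\gamma_{|A|}(y)\}=1-u(y).
\end{equation}
Also $W(0)=1-p_i\ge1-u(\delta)$.
Hence some $t^*\in[0,\gamma_1(\delta)]$ satisfies $W(t^*)=1-u(\delta)$.
Define
\begin{gather*}
\tau(y)=\min\{\gamma_1(y),t^*\},\qquad F_i(y)=\min\{u(y),u(\delta)\},\qquad \sigma=1-F_i-W(\tau),\\
F_k=(p_k-\tau)_++\sigma/n\quad\text{for }k\ne i .
\end{gather*}
By \eqref{eq:W},
\[
W(\tau(y))=\max\{W(\gamma_1(y)),W(t^*)\}\le\max\{1-u(y),1-u(\delta)\}=1-F_i(y).
\]
Thus $\sigma\ge0$.
The coordinates of $F$ sum to one, so $F$ maps into $\Delta$.
Since $\tau(0)=0$ and $\tau(\delta)=t^*$, we have $\sigma(0)=\sigma(\delta)=0$.
Therefore
\begin{equation}\label{eq:F}
F(0)=p,\qquad F_i(\delta)=u(\delta),\qquad F_c(\delta)\le p_c .
\end{equation}

\emph{Step 2: the gradient sets of $F$.}
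The function $F_i$ is $\cT_n$-Lipschitz, hence $\cS$-Lipschitz.
For $k\ne i$ write
\[
F_k=h_k(\tau)+\frac{1-F_i}{n},\qquad h_k(t)=(p_k-t)_+-\frac{W(t)}n .
\]
Both $(p_k-t)_+$ and $W(t)/n$ have slopes in $[-1,0]$, so $h_k$ is $1$-Lipschitz.
Since $\tau$ is $\cT_1$-Lipschitz and $\cT_1$ is symmetric, $h_k(\tau)$ is $\cT_1$-Lipschitz, hence $\cS$-Lipschitz.
The second summand is $(-\cT_n/n)$-Lipschitz, hence $\cS$-Lipschitz by \eqref{eq:T}.
So every $F_k$ is $2\cS$-Lipschitz.
If $n=1$, then $h_c=0$ and $F_c$ is $\cS$-Lipschitz.
In all cases, therefore, $F_c$ is also $n\cS$-Lipschitz.

\emph{Step 3: lowering class $c$.}
Let $\eta(y)=\gamma_n(-y)=\rho_{-\cT_n}(y)\ge0$.
By \eqref{eq:T}, $\eta$ is $n\cS$-Lipschitz and $-\eta$ is $\cS$-Lipschitz.
Put
\[
\theta=\min\{F_c,\eta\},\qquad G_c=F_c-\theta=(F_c-\eta)_+,\qquad G_k=F_k+\theta/n\quad\text{for }k\ne c .
\]
Then $G$ maps into $\Delta$, and $G(0)=p$ because $\theta(0)=0$.
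The formula $G_c=(F_c-\eta)_+$ shows that $G_c$ is $3\cS$-Lipschitz.
The function $\theta$ is $n\cS$-Lipschitz, so every other $G_k$ is $3\cS$-Lipschitz too.
By \eqref{eq:F},
\[
G_i(\delta)\ge u(\delta),\qquad G_c(\delta)\le\big(p_c-\gamma_n(-\delta)\big)_+=\ell_c(\delta).
\]
The map $f(y)=G(y/3)$ is consistent and has the required values at $3\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:cut} shows that $\cP(\delta)$ contains $f(\delta)$ for every consistent $f$.
Hence $\widehat w_i\le w_i$, and $\Qcut\subseteq\Qopt$ by \eqref{eq:opt}.
If $q=p+J\delta$ with $J\in\cJ$, then
\[
q_c-q_i=p_c-p_i-(v_i-v_c)^\top\delta\ge p_c-p_i-\rho_{\cS_{i-c}}(\delta).
\]
Averaging over the constituents gives $Q_g\subseteq\Qcut$.

\emph{Proof of i.}
Let $q=p+J\delta$ with $J\in\cJ$, and with $q\in\Delta$ in the normalised case.
We find a consistent $f$ with $f(\delta)=q$.
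This proves $\widehat w_i=w_i$, and also that the cut inequalities are redundant in these cases.

(a) Take $f(y)=p+Jy$.

(b) Write $\cS_k=L_k\cB$, $\cS_{k-l}=L_{k-l}\cB$, $t=\rho_\cB(\delta)$ and $z=q-p$.
By symmetry,
\[
|z_k|\le L_kt,\qquad |z_k-z_l|\le L_{k-l}t .
\]
We use only these inequalities and $q\in\Delta$.
If $t=0$, then $q=p$, and the constant map works.
Otherwise take
\[
f(y)=p+z\min\{1,\rho_\cB(y)/t\}.
\]
Its values lie on the segment from $p$ to $q$, which is in $\Delta$.
The coordinate $f_k$ is $(|z_k|/t)\cB$-Lipschitz, and $f_k-f_l$ is $(|z_k-z_l|/t)\cB$-Lipschitz.
So $f$ is consistent and $f(\delta)=q$.

(c) The rows of $J$ are $v$ and $-v$.
Let $\phi(y)=\min\{p_2,\max\{-p_1,v^\top y\}\}$ and $f=(p_1+\phi,\,p_2-\phi)$.
Then $f$ maps into $\Delta$, with $f(0)=p$ and $f(\delta)=q$.
The function $\phi$ is $[0,v]$-Lipschitz, where $[0,v]$ denotes a segment.
All sets of the specification are convex and contain $0$.
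Thus $[0,v]\subseteq\cS_1$, $[0,-v]\subseteq\cS_2$, $[0,2v]\subseteq\cS_{1-2}$ and $[0,-2v]\subseteq\cS_{2-1}$, so $f$ is consistent.

\emph{Proof of ii.}
Taking $A$ to be all classes other than $i$ gives $u_i(\delta)\le p_i+\rho_\cS(\delta)$.
Also $\ell_c(\delta)\ge p_c-\rho_\cS(-\delta)$.
Since $\cS_{i-c}=\cS\oplus-\cS$, this yields $Q_g\subseteq\Qcf$.

If $J\in\cJ$, then $v_c=-\sum_{k\ne c}v_k\in-n\cS$, so $v_c\in\cT_n$.
Every $q\in\cP(\delta)$ therefore has $q_c\ge\ell_c(\delta)$, as well as $q_i\le u_i(\delta)$.
Together with Proposition~\ref{prop:ext}, this gives
\begin{equation}\label{eq:chain}
w_i(3\delta)\le\ell_c(\delta)-u_i(\delta)\le\widehat w_i(\delta)
\end{equation}
for each constituent.
Average over the constituents.
The right inequality gives $\Qcf\subseteq\Qcut$.
The left one shows that $3\delta\in\Qopt$ implies $\delta\in\Qcf$.
\end{proof}

\begin{auxlemma}\label{lem:single}
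For one normalised uniform classifier with gap $r$ between its top two classes,
\[
\{\delta:K\gamma_1(\delta)\le r\}\subseteq\Qopt\subseteq\{\delta:2\gamma_1(\delta)\le r\}.
\]
If $\cS$ is symmetric, the second inclusion is an equality.
If $\cS\subseteq-n\cS$, the first set is contained in $Q_g$.
\end{auxlemma}

\begin{proof}
For symmetric $\cS$ we have $\gamma_1=\rho_\cS$.
The expression \eqref{eq:sym} is negative if $t>p_c$, and equals $p_c-p_i-2t$ otherwise.
This proves the equality.
In general, replacing $\cS$ by the smaller symmetric set $\cT_1$ can only enlarge $\Qopt$, which gives the second inclusion.

The set $\cT_n\oplus-\cT_n$ is symmetric and lies in $\cS\oplus n\cS=K\cS$, so it lies in $K\cT_1$.
Hence
\[
\ell_c(\delta)-u_i(\delta)\ge r-\gamma_n(-\delta)-\gamma_n(\delta)\ge r-K\gamma_1(\delta),
\]
which gives the first inclusion.
If $\cS\subseteq-n\cS$, then $\cS=\cT_n$, and so $\rho_{\cS\oplus-\cS}\le K\gamma_1$.
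\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
\emph{Proof of i.}
Here $\Qcut=\Qopt$.
With $t=\rho_\cS(\delta)$, the $\cS$-certificate is $\{t\le r/2\}$.
For $t>1$, \eqref{eq:sym} equals $-1$.
For $t\le1$,
\[
(p_c-t)_+\le(1-t)p_c,\qquad\min\{1,p_i+t\}\ge p_i+t(1-p_i),
\]
with equality in both when $p$ is a vertex.
Thus $\sum_j\alpha_jw_i^j\le(1-t)r_i^g-t$.
The right side is non-negative for all $i\ne c$ exactly when $t\le r/(1+r)$.

\emph{Proof of ii.}
The inclusion follows from Aux.\ Lemma~\ref{lem:single}.
For sharpness take $d=1$, $\cS=[-1,n]$ and $p_c=1$, so that $Q_g=[-1/K,1/K]$.
For $1\le m\le n$ we have $\cT_m=[-1,m]$.
For $\delta\in[0,1]$ this gives $\ell_c(\delta)=1-\delta$, and $A=\{c\}$ gives $u_i(\delta)\le\delta$.
So $1/2\in\Qcf\subseteq\Qcut$.
This $\cS$ is the hull of the gradients of a consistent classifier: take $f_k(y)=\min\{(-y)_+,1/n\}$ for $k\ne c$, and $f_c=1-\sum_{k\ne c}f_k$.

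\emph{Proof of iii.}
Take $p^1=p^2=(1,0)$, weights $(3/4,1/4)$, $\cS^1=[-1,1]$ and $\cS^2=[-L,L]$.
Then $Q_g$ has radius $2/(3+L)$.
By \eqref{eq:sym}, for $|\delta|\le1/3$ the worst-case gap of the ensemble is at least $\frac34(1-2|\delta|)-\frac14\ge0$.
Now let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Given a simple graph $(V,E)$ and an integer $1\le\kappa_0\le|E|$, it is NP-hard to decide whether its maximum cut size $\kappa$ is at least $\kappa_0$ \citep{garey}.
Replace each edge by its two orientations, giving $M=2|E|$ arcs, and put $\omega=1/(5M)$.

\emph{The specification.}
Inputs have coordinates $y_0$ and $(y_v)_{v\in V}$.
There are classes $c$, $i$, $s$, and one class for each arc $a$.
Set
\[
p_a=\omega,\qquad p_s=0,\qquad p_c+p_i=\tfrac45,\qquad p_c-p_i=\omega\big(M-\kappa_0+\tfrac12\big).
\]
Then $p\in\Delta$, the top class is $c$, and $p_c>2/5$.
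The sets are $\cS_c=\{0\}$, $\cS_i=[0,e_0]$, $\cS_s=[-1,1]^d$ and, for $a=(v,v')$,
\[
\cS_a=[-1,1](e_v-e_0)\oplus[-1,1](e_{v'}+e_0),\qquad\rho_a(y):=\rho_{\cS_a}(y)=|y_v-y_0|+|y_{v'}+y_0| .
\]
The description has polynomial size, and the constant map $p$ is consistent.
For any consistent $f$, the coordinate $f_c$ is constant, and $f_i$ is a non-decreasing function of $y_0$ alone.

\emph{Case $\kappa\ge\kappa_0$.}
Let $f$ be consistent and $\delta_0\ge0$.
Encode a maximum cut by $\xi\in\{-1,1\}^V$, and put $y=\delta_0(1,\xi)$.
For the $\kappa$ arcs $a=(v,v')$ with $\xi_v=1$ and $\xi_{v'}=-1$, we have $\rho_a(\pm y)=0$, so $f_a(y)=\omega$.
Consequently,
\[
f_i(\delta)=f_i(y)\le1-p_c-\omega\kappa=p_i+\omega(M-\kappa)<p_c .
\]
Since $f_i(\delta)\ge p_i$, each class other than $c$ and $i$ has probability at most $1/5<p_c$ at $\delta$.
Thus $\delta\in\Qopt$.

\emph{Case $\kappa\le\kappa_0-1$.}
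Let $\chi(y)=\min\{1,(y_0)_+\}$ and define
\begin{gather*}
f_c=p_c,\qquad f_i=p_i+\omega(M-\kappa)\chi,\qquad f_a=\omega(1-\rho_a)_+,\\
f_s=\omega\Big(\sum_a\min\{1,\rho_a\}-(M-\kappa)\chi\Big).
\end{gather*}
These functions sum to one and equal $p$ at $0$.
Clearly $f_s(y)\ge0$ if $y_0\le0$.
If $y_0>0$, an arc $(v,v')$ with $\rho_a(y)<y_0$ has $y_v>0>y_{v'}$.
Such arcs give distinct edges of one cut, so there are at most $\kappa$ of them.
Each of the other arcs has $\min\{1,\rho_a(y)\}\ge\chi(y)$, and again $f_s(y)\ge0$.

The functions $f_c$, $f_i$ and $f_a$ satisfy their Lipschitz conditions.
Because $\cS_i\subseteq[-1,1]^d$ and $\cS_a\subseteq[-2,2]^d$, the function $f_s$ is $3\omega M[-1,1]^d$-Lipschitz, and $3\omega M<1$.
So $f$ is consistent.
But $f_i(e_0)\ge p_i+\omega(M-\kappa_0+1)>p_c$, so $e_0\notin\Qopt$.

Finally, suppose $Q\subseteq\Qopt\subseteq\lambda Q$.
In the first case $\lambda e_0\in\Qopt$, so $e_0\in Q$.
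In the second case $e_0\notin Q$.
One membership test therefore decides whether $\kappa\ge\kappa_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:agree}]
The first claim is immediate from \eqref{eq:opt}.
For the second, let $b$ be the common second class, and suppose $\delta\notin\Qopt_j$.
Then some $f$ consistent with specification $j$ has $f_i(\delta)>f_c(\delta)$ for some $i$.
If $i\ne b$, replace $(f_b,f_i)$ by $(\max\{f_b,f_i\},\min\{f_b,f_i\})$.
This preserves $\cS^j$-Lipschitzness and normalisation, and it preserves the value at $0$ because $p_b\ge p_i$.
Hence $w_b^j(\delta)<0$.
If this holds for every $j$, then $\delta\notin\Qopt$ by \eqref{eq:opt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
\emph{Proof of i.}
Let $\delta\in\Qopt$, $t=\rho_\cS(\delta)$ and $\nu=\min\{N,K-1\}$.
By \eqref{eq:sym}, a constituent with $p_c^j<t$ has $w_i^j(\delta)<0$ for every $i\ne c$.
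The remaining constituents therefore have positive total weight.
Discard the former and rescale the remaining weights to $\alpha_j'$ with sum one.
We obtain
\[
2t\le\sum_j\alpha'_j\,(p_c^j-p_i^j)\qquad\text{for all }i\ne c .
\]
Let $b_j$ be the most probable class of constituent $j$ other than $c$.
Whether or not $c$ is its top class, $p_c^j-p_{b_j}^j\le\bar r$.
Together with $p_c^j+p_{b_j}^j\le1$, this gives $p_c^j\le(1+\bar r)/2$.
The $b_j$ take at most $\nu$ values, so some class $b$ equals $b_j$ on a set of weight $\beta\ge1/\nu$.
Taking $i=b$,
\[
2t\le\beta\bar r+(1-\beta)\frac{1+\bar r}2=\frac{1+\bar r}2-\beta\,\frac{1-\bar r}2\le\Gamma .
\]
Since $\Qopt_1=\{2\rho_\cS\le\bar r\}$ by Aux.\ Lemma~\ref{lem:single}, the inclusion follows.

For equality, give weight $1/\nu$ to each of $\nu$ constituents.
Let each put probability $(1+\bar r)/2$ on $c$ and $(1-\bar r)/2$ on a second class, with these $\nu$ classes distinct.
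Any further constituents are copies of the first with weight zero.
The ensemble has gap $\Gamma$, so $\Qopt\supseteq Q_g=\{2\rho_\cS\le\Gamma\}$.

\emph{Proof of ii.}
Replacing $\cS$ by $\cT_1$ can only enlarge $\Qopt$, so part i gives $\Qopt\subseteq\{2\gamma_1\le\Gamma\}$.
Aux.\ Lemma~\ref{lem:single} gives $\Qopt_1\supseteq\{K\gamma_1\le\bar r\}$.

\emph{Proof of iii.}
Take $\cS=[-1,K-1]$ and distinct classes $c,b_1,b_2$.
Constituent $j$ puts probability $1/2$ on $c$, probability $1/4$ on $b_j$, and probability $\varepsilon=1/(4(K-2))$ on each other class.
With $\mathbf e_b$ the $b$-th unit vector of $\RR^K$, the map
\[
f(y)=p^j+(K\mathbf e_{b_j}-\mathbf 1)\min\{y_+,\varepsilon\}
\]
is consistent.
It has $f_c(y)-f_{b_j}(y)=\frac14-K\min\{y_+,\varepsilon\}$, which is negative for all $y>1/(4K)$.
This proves the first inclusion.

For $\delta\in[0,1/20]$ we have $\gamma_m(\delta)=m\delta$ and $\ell_c^j(\delta)=\frac12-\delta$.
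Fix $i\ne c$.
The choice $A=\{c\}$ gives $u_i^j(\delta)\le\frac12+\delta$ for both constituents.
At least one constituent has $b_j\ne i$, and for it $A=\{c,b_j\}$ gives $u_i^j(\delta)\le\frac14+2\delta$.
Therefore
\[
\frac12\sum_{j=1}^2\big(\ell_c^j(\delta)-u_i^j(\delta)\big)\ge\frac18-\frac52\,\delta\ge0 ,
\]
and $\delta\in\Qcf$.
\end{proof}

\end{document}
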